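\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\calm}{\mathcal M}
\newcommand{\calk}{\mathcal K}
\newcommand{\dd}{\mathrm d}
\newcommand{\ii}{\mathrm i}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\sgn}{sgn}

\title{Minimax Indirect Inference for continuous-time GARCH models with unknown L\'evy noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We observe $n$ returns of a COGARCH(1,1) process on a grid of fixed size, and the law of the driving L\'evy process $L$ is unknown. We construct an Indirect Inference estimator which recovers the L\'evy--Khintchine measure of $L$, tested against $C^s$ functions, at rate $(\log n)^{-s}$. If the jump activity is at most $r<2$, it recovers the Brownian variance and the mean reversion parameter at rate $(\log n)^{-(2-r)}$. We prove that both rates are minimax optimal. They are the squares of the rates which cannot be beaten when the increments of $L$ itself are observed. In the minimax sense, hiding $L$ behind an unobserved volatility makes it easier to estimate. The upper bounds need neither stationarity nor mixing, and only a moment of $L$ of arbitrarily small order. The lower bounds hold for stationary models with any prescribed number of moments. They show that the customary assumption of a known Brownian variance cannot be dropped without losing every polynomial rate for the mean reversion parameter.
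\end{abstract}

\section{Introduction}

The COGARCH(1,1) model of Kl\"uppelberg, Lindner and Maller \cite{KLM} describes a log-price $P$ and its volatility $\sigma$ by a single L\'evy process $L$:
\begin{equation}\label{model}
P_t=\int_0^t\sigma_s\,\dd L_s,\qquad \dd\sigma^2_{t+}=(\beta-\eta\sigma_t^2)\,\dd t+\varphi\sigma_t^2\,\dd[L]^{\rm d}_t .
\end{equation}
Here $\beta,\eta,\varphi>0$, and $[L]^{\rm d}$ is the sum of the squared jumps of $L$. The data are the returns $G_i=P_{i\Delta}-P_{(i-1)\Delta}$, $i=1,\dots,n$, for a fixed $\Delta>0$.

The estimation theory for such data concerns $(\beta,\eta,\varphi)$. Haug et al.\ \cite{Haug} match moments, Bibbona and Negri \cite{BN} use prediction based estimating functions, and do R\^ego Sousa, Haug and Kl\"uppelberg \cite{SHK} use Indirect Inference with an autoregressive auxiliary model. These estimators are $\sqrt n$-consistent under high moment conditions, but they take part of the law of $L$ as given. In particular, \cite{Haug} and \cite[Proposition 2.1, (A3)]{SHK} assume that the variance $c_L$ of the Brownian component is known, and simulating the model requires the whole law of $L$. Later work treats simulated characteristic functions of general time series \cite{DSK} and the multivariate model \cite{SS}, again for a finite-dimensional parameter. The theory in \cite{KL} for the pseudo-likelihood of \cite{MMS} requires $\Delta\to0$.

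This leaves the question of what the returns reveal about $L$, and of what happens to parameter estimation when $L$ is not given. We know of no rate of convergence for the law of $L$ from such data. The closest results concern simpler observations. Belomestny and Panov \cite{BP} use Mellin transforms for generalized Ornstein--Uhlenbeck processes, the class to which $\sigma^2$ belongs. They observe that process itself, take a finite activity subordinator as its exponent, and assume a lower bound on a Mellin transform. Neumann and Rei{\ss} \cite{NR} observe the increments of $L$. In the presence of a Brownian component they find the minimax rate $(\log n)^{-s/2}$ for test functions of smoothness $s$.

In this paper we determine the minimax rates for COGARCH returns. With $r<2$ bounding the jump activity, they compare as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
 & increments of $L$ & COGARCH returns\\
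 & (lower bound) & (minimax rate)\\
\hline
L\'evy--Khintchine measure & $(\log n)^{-s/2}$ & $(\log n)^{-s}$\\
Brownian variance $c_L$ & $(\log n)^{-(2-r)/2}$ & $(\log n)^{-(2-r)}$\\
mean reversion $\eta$ & -- & $(\log n)^{-(2-r)}$\\
\hline
\end{tabular}
\end{center}
The gain is possible because the returns depend on the path of $L$ between the observation times. A jump multiplies the volatility, and so it affects all later returns. On a logarithmic scale, Gaussian noise blurs frequency $\xi$ by a factor $e^{-c|\xi|}$ instead of $e^{-c\xi^2}$.

Our estimator follows the Indirect Inference principle of \cite{GMR,Smith}: it matches an auxiliary statistic with a binding function. The analysis has three parts.

(A) The auxiliary statistic records signs and ratios of the returns which follow a very large return. At such times $\beta$ is negligible, and the binding function is a product of one-step Mellin transforms. Looking at a series after an exceedance is the idea of the tail process of Basrak and Segers \cite{BS}.

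(B) The main step is a quantitative inversion of the binding function. We do not assume that the Mellin transforms stay away from zero. Instead we show that most frequencies up to $m$ can be reached through about $\log m$ consecutive returns, with a total loss of only $e^{-Cm}$. Analytic continuation then leads to polynomial moments, which are explicit.

(C) For the lower bound we exchange Brownian variance for small jumps, adapting a construction of Jacod and Rei{\ss} \cite{JR}. Their proof uses the explicit characteristic function of independent increments. In its place we show that, up to a negligible error, the law of the whole sample depends analytically on the size of one additional jump.

Section~2 defines the model and the estimator and states the main results. Section~3 carries out (A) and (B). Section~4 derives the upper bounds and carries out (C). Two lemmas from complex analysis are in the Appendix.

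Throughout, $c$ and $C$ are positive constants which may change from line to line, and $n$ is large. We write $\|H\|_{BV}$ for the supremum norm plus the total variation of a function $H$ on the interval under consideration.

\section{COGARCH process, auxiliary statistic and Indirect Inference Estimation}

\subsection{Definition of the COGARCH process}

After a linear time change, $\Delta=1$. Replacing $(L,\sigma^2,\beta,\varphi)$ by $(\sqrt\varphi L,\sigma^2/\varphi,\beta/\varphi,1)$ changes neither $P$ nor $\eta$. We therefore normalize by $\varphi=1$, which, unlike the usual convention $\operatorname{Var}L_1=1$, requires no moments. Put $\rho=\rho(x)=\sqrt{1+x^2}$ and write
\[
\log\E e^{\ii uL_1}=\ii\gamma u-\frac{c_Lu^2}2+\int\Big(e^{\ii ux}-1-\frac{\ii ux}{\rho^2}\Big)\nu(\dd x),\qquad
\mu(\dd x)=c_L\delta_0(\dd x)+\frac{x^2}{\rho^2}\,\nu(\dd x).
\]
We call the finite measure $\mu$ the L\'evy--Khintchine measure. The parameter is $\theta=(\beta,\eta,\gamma,\mu)$. With $V_t=\sigma_{t+}^2$, the solution of \eqref{model} is
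\begin{equation}\label{V}
V_t=A_t^2\Big(V_0+\beta\int_0^tA_s^{-2}\,\dd s\Big),\qquad A_t=e^{-\eta t/2+S_t},\qquad S_t=\sum_{0<s\le t}\log\rho(\Delta L_s),
\end{equation}
where $\Delta L_s$ is the jump at $s$. We also set
\[
\Psi_\theta(p)=-p\eta+\int(\rho^{2p}-1)\,\dd\nu,\qquad \chi=-\eta+\int\log\rho^2\,\dd\nu,\qquad\lambda=\eta+c_L .
\]
Then $\E A_t^{2p}=e^{t\Psi_\theta(p)}$, and $V$ has a stationary version if and only if the Lyapunov exponent $\chi$ is negative \cite{KLM}.

Fix $M\ge2$, and let $\check\nu$ be the reflection of $\nu$. The parameter space $\calm$ consists of all $\theta$ such that
\begin{itemize}
\item[(C1)] $M^{-1}\le\beta\le M$, \ $0<\eta\le M$, \ $|\gamma|\le M$ \ and \ $\int(1+|x|^{1/M})\,\mu(\dd x)\le M$;
\item[(C2)] $\nu(|x|\ge1/M)\ge1/M$;
\item[(C3)] $c_Lu^2+\int\sin^2(ux)\,(\nu\wedge\check\nu)(\dd x)\ge M^{-1}\log u-M$ \ for all $u>0$.
\end{itemize}
For large $M$, (C3) holds whenever $c_L>0$. It also holds for the Variance Gamma process used in \cite{SHK}, for normal inverse Gaussian processes and for stable processes with jumps of both signs. It excludes pure compound Poisson processes. For $0\le r\le2$ let
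\[
\calm_r=\Big\{\theta\in\calm:\int(1\wedge|x|^r)\,\nu(\dd x)\le M\Big\}.
\]
The starting value $V_0\ge M^{-2}$ is independent of $L$ and otherwise arbitrary. Then $V_t\ge\min(V_0,\beta/\eta)\ge M^{-2}$ for all $t$. The stationary version satisfies $V_0\ge\beta/\eta$, so it is included.

\subsection{Auxiliary statistic and binding function}

The log-price of the model with $\beta=0$ and $V_0=1$ is $Z_t=\int_0^tA_{s-}\,\dd L_s$. Write $Z=Z_1$ and $A=A_1$. By Lemma~\ref{basic} below, $Z\ne0$ a.s. For $\epsilon\in\{0,1\}$ and complex $w,w'$ with $0\le\Re w\le\Re w'$ define
\begin{equation}\label{kernel}
\calk_\epsilon(w,w')=\E\big[\sgn(Z)^\epsilon\,|Z/A|^{w'-w}A^{-w}\big].
\end{equation}
A \emph{loop of length $k$} is a pair $(\xi,\epsilon)$ with $\xi=(\xi_0,\dots,\xi_k)\in\R^{k+1}$, $\xi_0=\xi_k=0$, and $\epsilon\in\{0,1\}^k$. It defines the bounded, scale invariant function
\[
f_{\xi,\epsilon}(y_1,\dots,y_k)=\prod_{j=1}^k\sgn(y_j)^{\epsilon_j}|y_j|^{\ii(\xi_j-\xi_{j-1})},
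\]
taken to be $0$ if some $y_j=0$. We have $Z_j-Z_{j-1}=A^{(1)}\cdots A^{(j-1)}Z^{(j)}$ with i.i.d.\ copies $(Z^{(j)},A^{(j)})$ of $(Z,A)$. Hence the \emph{binding function} factorizes:
\begin{equation}\label{binding}
\pi_\theta(\xi,\epsilon):=\E f_{\xi,\epsilon}(Z_1,Z_2-Z_1,\dots,Z_k-Z_{k-1})=\prod_{j=1}^k\calk_{\epsilon_j}(\ii\xi_{j-1},\ii\xi_j).
\end{equation}
Since $\calk_0(0,0)=1$, shorter loops can be padded to length $k$.

\begin{definition}[Auxiliary statistic]
Let $k=\lceil\sqrt{\log n}\rceil$ and $N(u)=\#\{i\le n-k:|G_i|>u\}$. Let $\hat u$ be the largest $u\in\{1,2,4,\dots\}$ with $u\le n$ and $N(u)\ge n^{3/4}$. Set
\[
\hat\pi_n(\xi,\epsilon)=\frac1{N(\hat u)}\sum_{i=1}^{n-k}1_{\{|G_i|>\hat u\}}\,f_{\xi,\epsilon}(G_{i+1},\dots,G_{i+k}),
\]
and $\hat\pi_n=0$ if there is no such $u$. We write $\|\cdot\|_n$ for the maximum modulus over all loops of length $k$ with vertices $\xi_j\in n^{-1}\mathbb Z\cap[-\log n,\log n]$.
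\end{definition}

\subsection{Indirect Inference Estimation}

\begin{definition}[IIE]
For $\Theta\subset\calm$, an Indirect Inference estimator (IIE) over $\Theta$ is a measurable $\hat\theta_n\in\Theta$ with
\[
\|\hat\pi_n-\pi_{\hat\theta_n}\|_n\le\inf_{\theta\in\Theta}\|\hat\pi_n-\pi_\theta\|_n+1/n .
\]
\end{definition}

Such an estimator exists: the criterion involves finitely many loops, so a fixed countable subset of $\Theta$ suffices. Quantities computed from $\hat\theta_n$ carry a hat. In the spirit of \cite{NR}, we measure the error in $\mu$ by smooth test functions. For $s>0$, with the usual H\"older norm, put
\[
d_s(\mu,\tilde\mu)=\sup\Big\{\Big|\int f(\arctan x)\,(\mu-\tilde\mu)(\dd x)\Big|:\ f\text{ is $\pi$-periodic},\ \|f\|_{C^s}\le1\Big\}.
\]
Up to constants this covers all $C^s$ test functions of $x$ supported in a given compact set. It metrizes weak convergence of the measures in $\calm$.

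\begin{theorem}[Rates of the IIE]\label{upper}
Let $\hat\theta_n$ be an IIE over $\Theta\subset\calm$. Uniformly in $\theta\in\Theta$ and in the law of $V_0$, the following hold.
\begin{itemize}
\item[(a)] $\E_\theta\,d_s(\hat\mu,\mu)\le C_s(\log n)^{-s}$ for every $s>0$.
\item[(b)] If $\Theta\subset\calm_r$ with $r<2$, then $\E_\theta\big(|\hat\eta-\eta|+|\hat c_L-c_L|\big)\le C(\log n)^{-(2-r)}$.
\item[(c)] $\E_\theta\big(|\hat\lambda-\lambda|+|\hat\gamma-\gamma|+|\hat\chi-\chi|\big)\le Cn^{-c}$.
\end{itemize}
The constants depend only on $M$, and $C_s$ also on $s$.
\end{theorem}

The rates in (a) and (b) cannot be improved, even in very regular submodels. Fix $p\ge2$. Let $\mathcal S_r$ consist of those $\theta\in\calm_r$ with $\beta=1$, $c_L\ge1$ and $\Psi_\theta(p)<0$ for which $L$ is symmetric, has finite activity and has moments of all orders. After rescaling to $\operatorname{Var}L_1=1$, these models satisfy assumptions (A1)--(A6) of \cite{SHK}, except that $c_L$ is not known.

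\begin{theorem}[Optimality]\label{lower}
Let $M\ge M_0(p)$, $s>0$ and $0\le r<2$, and let the returns be stationary. With infima over all estimators based on $G_1,\dots,G_n$,
\begin{gather*}
\liminf_{n\to\infty}\ (\log n)^{s}\inf_{\tilde\mu}\sup_{\theta\in\mathcal S_2}\E_\theta\,d_s(\tilde\mu,\mu)>0,\\
\liminf_{n\to\infty}\ (\log n)^{2-r}\inf_{\tilde\eta}\sup_{\theta\in\mathcal S_r}\E_\theta|\tilde\eta-\eta|>0.
\end{gather*}
The second bound also holds with $c_L$ in place of $\eta$.
\end{theorem}

For comparison we record the bounds for direct observations. They are essentially due to \cite{NR,JR}, and we only verify them for our class and loss.

\begin{proposition}\label{direct}
Let $M$ be large. For every estimator based on $(L_i-L_{i-1})_{i=1}^n$, the maximal $d_s$-risk over $\calm$ is at least $c_s(\log n)^{-s/2}$, and the maximal risk for $c_L$ over $\calm_r$ is at least $c(\log n)^{-(2-r)/2}$.
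\end{proposition}

\begin{remark}
The parameter $\beta$ only fixes the unit in which returns are measured. It does not enter $\pi_\theta$, and we treat it as a nuisance parameter. We do not claim that the exponent in Theorem~\ref{upper}(c) is optimal, or that (a) is optimal on subclasses without a Brownian component. Nor do we address the numerical minimization.
\end{remark}

\section{Auxiliary statistic -- consistency and stability of the binding function}

In this section $\theta\in\calm$, and constants depend only on $M$.

\subsection{Preliminary results}

If $H$ is adapted and of finite variation, then $\int_0^1H_{t-}\dd L_t=H_1L_1-\int_0^1L_t\,\dd H_t$. So all our integrals are defined pathwise, and
\begin{equation}\label{parts}
\Big|\int_0^1H_{t-}\,\dd L_t\Big|\le\|H\|_{BV}\sup_{t\le1}|L_t|.
\end{equation}

\begin{lemma}\label{basic}
Let $\zeta=e^{S_1}(1+\sup_{t\le1}|L_t|)$. For $y>0$:
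\begin{itemize}
\item[(a)] $\P(\zeta>y)\le Cy^{-c}$ and $|Z|\le C\zeta$;
\item[(b)] $\P(|Z|\le y)\le Cy^c$;
\item[(c)] if $V_0=v$, then $|G_1/\sqrt v-Z|\le C\zeta/v$ and $1\le V_1/(vA^2)\le1+C/v$.
\end{itemize}
In particular, $(\xi,\xi')\mapsto\calk_\epsilon(\ii\xi,\ii\xi')$ is Lipschitz with constant $C$.
\end{lemma}

\begin{proof}
(a) By (C1), $e^{S_1}$ and $\sup_{t\le1}|L_t|$ have bounded moments of order $1/M$. The bound on $Z$ is \eqref{parts}.

(b) Split off from $L$ an independent symmetric L\'evy process with Brownian variance $c_L$ and L\'evy measure $\nu\wedge\check\nu$, and denote its jumps by $(\tau_j,x_j)$. The process $A$ depends neither on the Brownian motion nor on the signs of the $x_j$. Integrating these out gives $|\E e^{\ii uZ}|\le\E D_1$ for $u>0$, where
\[
D_t=\exp\Big(-\frac{c_Lu^2}2\int_0^tA_s^2\,\dd s\Big)\prod_{\tau_j\le t}|\cos(uA_{\tau_j-}x_j)| .
\]
Let $h(u)=c_Lu^2/2+\int(1-|\cos ux|)\,\dd(\nu\wedge\check\nu)$. Then $D_t\exp\int_0^th(uA_s)\dd s$ is a nonnegative local martingale. Since $A_s\ge e^{-M/2}$ for $s\le 1$ and $1-|\cos|\ge\frac12\sin^2$, (C3) yields $\E D_1\le Cu^{-1/(2M)}$. Now apply Esseen's inequality $\P(|Z|\le y)\le Cy\int_{|u|\le1/y}|\E e^{\ii uZ}|\,\dd u$.

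(c) By \eqref{V}, $\sqrt{V_t/v}=A_t(1+f_t)$, where $f$ is increasing and $0\le f\le C/v$ on $[0,1]$. Use \eqref{parts}.

The last statement holds since $\E|\log|Z||+\E|\log A|\le C$ by (a) and (b).
\end{proof}

The variable $Z$ may have very few moments. The next lemma shows that $Z/A$ always has light tails, and that its moments grow regularly. Part (b) uses a stopping argument in the style of Hoffmann-J{\o}rgensen \cite{HJ}.

\begin{lemma}\label{self}
\begin{itemize}
\item[(a)] For $t\le1$ and any $V_0$, both $\P(|Z_t/A_t|>y)$ and $\P(|G_1|>y\sqrt{V_1})$ are at most $Ce^{-cy}$.
\item[(b)] For every $T\ge1$ there is a number $a=a(T,\theta)\ge1$ such that
\[
\big(\E|Z/A|^{2T}\big)^{1/(2T)}\le Ca\qquad\text{and}\qquad\P(|Z/A|\ge ca,\ S_1\le C)\ge ce^{-T}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Put
\[
L^\circ_t=L_t+\sum_{s\le t}\big(\rho(\Delta L_s)^{-1}-1\big)\Delta L_s,\qquad R_t=\int_0^tA_{s-}^{-1}\,\dd L^\circ_s,\qquad R^*=\sup_{t\le1}|R_t| .
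\]
The L\'evy process $L^\circ$ has jumps bounded by $1$, mean bounded by $2M$ and variance $\mu(\R)\le M$. Also $\|A^{-1}\|_{BV}\le C$ on $[0,1]$. Hence \eqref{parts} gives $\P(R^*>y)\le Ce^{-cy}$. Reversing time in the pathwise integrals, as is usual for generalized Ornstein--Uhlenbeck processes \cite{LM}, shows that
\[
(Z_t/A_t,S_t)\overset{\rm d}=(R_t,S_t)\qquad\text{and}\qquad\sup_{s\le1}|Z_1-Z_s|/A_1\overset{\rm d}=R^* .
\]

(a) By \eqref{V}, $G_1/\sqrt{V_1}=A_1^{-1}\int_0^1g_s\,\dd Z_s$, where $g$ is continuous, positive and increasing with $g_1=1$. Integration by parts bounds this by $\sup_s|Z_1-Z_s|/A_1$.

(b) Let $X=\sup\{|R_t|:t\le1,\ S_t<1\}$. Let $a$ be the smallest of $1,2,4,\dots$ with $\P(X\ge a)\le e^{-T}$. After a stopping time $\tau$, the increments of $R$ are $A_\tau^{-1}$ times those of an independent copy of $R$. Run $(R,S)$ until $|R|\ge a$ or $S\ge1$, restart, and repeat. This cuts the path into i.i.d.\ pieces.

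Call a piece short if it lasts at most one time unit and raises $S$ by less than $1$. A piece is short with probability at most $\P(X\ge a)\le e^{-T}$. Every other piece completed by time $1$ raises $S$ by at least $1$. Let $N_j$ count the short pieces between the $j$th and the $(j+1)$th of the other pieces. Then
\[
R^*\le Ca\sum_{j\ge0}e^{-j}(1+N_j).
\]
As $TN_j$ is stochastically smaller than a standard exponential variable, the $L^{2T}$-norm of $N_j$ is at most $2$. Minkowski's inequality gives the first claim.

Choose $C_0\ge1$ with $\P(R^*\le C_0,S_1\le C_0)\ge3/4$. If $a<6e^{M/2}C_0$, the second claim follows from Lemma~\ref{basic}(b). Otherwise $\P(X\ge a/2)>e^{-T}$. On this event, $|R|$ first reaches $a/3$ at a time $\tau\le1$ with $S_\tau<1$. Restarting at $\tau$, we get $|R_1|\ge a/6$ and $S_1\le1+C_0$ with conditional probability at least $3/4$.
\end{proof}

Consequently $\calk_\epsilon$ is continuous on its domain and holomorphic in the interior. Moreover,
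\begin{equation}\label{Kbounds}
|\calk_\epsilon(w,w+z)|\le Ce^{M\Re w/2}\quad(0\le\Re z\le10),\qquad
\calk_0(w,w+z)\ge e^{-Cw}\quad(w\ge1,\ 0\le z\le4).
\end{equation}

\subsection{Consistency of the auxiliary statistic}

\begin{proposition}\label{consistency}
Uniformly in $\theta\in\calm$ and $V_0$, we have $\P_\theta(\|\hat\pi_n-\pi_\theta\|_n>n^{-c})\le1/n$.
\end{proposition}

\begin{proof}
\emph{Step 1. The volatility is large at the selected times.}
By (C2), $\P(A\ge e)\ge p_0$ for a constant $p_0\in(0,1/2]$. Let $l$ be the largest integer with $p_0^l\ge n^{-1/8}$. From any state, with probability at least $n^{-1/8}$, we have $V\ge M^{-2}e^{2l}$ after $l$ steps. By Lemma~\ref{basic}, the next return then exceeds $ce^l$ in modulus with probability at least $1/2$.

There are at least $cn/\log n$ disjoint blocks of length $l+1$. By Azuma's inequality, at least $n^{3/4}$ of them contain such a return, with probability $1-o(1/n)$. On this event $\hat u\ge n^{c_1}$ for a constant $c_1>0$. By Lemma~\ref{self}(a), with probability $1-o(1/n)$ we also have $|G_i|\le(\log n)^2\sqrt{V_i}$ for all $i\le n$. On both events, $|G_i|>\hat u$ implies $V_i\ge n^{c_1}$.

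\emph{Step 2. Bias.}
Start from $V_0=v\ge n^{c_1}$. For $j\le k$ we have $V_j\ge ve^{-Mk}\ge w:=n^{c_1/2}$. Outside an event of probability $Ckw^{-c}$, the copies of $\zeta$ and $Z$ on the first $k$ intervals satisfy $\zeta^{(j)}\le w^{1/3}$ and $|Z^{(j)}|\ge w^{-1/3}$. Then Lemma~\ref{basic}(c) gives
\[
G_j=\sqrt v\,(Z_j-Z_{j-1})\big(1+O(w^{-1/3})\big),\qquad j\le k .
\]
Write $F_{\xi,\epsilon}(v)=\E[f_{\xi,\epsilon}(G_1,\dots,G_k)\mid V_0=v]$. By scale invariance, $|F_{\xi,\epsilon}(v)-\pi_\theta(\xi,\epsilon)|\le Ck(\log n)w^{-c}$.

\emph{Step 3. Fluctuations.}
For fixed $u,\xi,\epsilon$, the variables
\[
1_{\{|G_i|>u\}}\big(f_{\xi,\epsilon}(G_{i+1},\dots,G_{i+k})-F_{\xi,\epsilon}(V_i)\big)
\]
are bounded martingale differences along each residue class of $i$ modulo $k$. Their sum exceeds $n^{2/3}$ in modulus with probability at most $4k\exp(-cn^{1/3}/k)$. There are $\exp(O(k\log n))$ choices of $(u,\xi,\epsilon)$, so a union bound applies. Dividing by $N(\hat u)\ge n^{3/4}$ finishes the proof.
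\end{proof}

\subsection{Stability of the binding function}

We use the following consequence of the subharmonicity of $\log|f|$; see \cite{Ransford}. Let $f$ be holomorphic on a product of half-planes and strips, and bounded and continuous on its closure. Then
\begin{equation}\label{subh}
\log|f(z_1,\dots,z_d)|\le\E\log|f(W_1,\dots,W_d)|,
\end{equation}
where the $W_j$ are independent and $W_j$ has the harmonic measure of the $j$th domain seen from $z_j$.

A path from $\xi_0$ to $\xi_l$ is a real sequence $\xi_0,\dots,\xi_l$. Its weight is $\prod_j\calk_0(\ii\xi_{j-1},\ii\xi_j)$.

\begin{lemma}[Accessible frequencies]\label{access}
There is a constant $C_1$ with the following property. For $m\ge1$, call $\xi$ accessible if there are paths from $0$ to $\xi$ and from $\xi$ to $0$, each with at most $C_1+\log_2m$ steps, vertices in $[-3m,3m]$ and weight of modulus at least $e^{-C_1m}$. Then for $1\le T\le3m$, the inaccessible points of $[-T,T]$ have Lebesgue measure at most $T/4$.
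\end{lemma}

\begin{proof}
Let $\ell(\xi,\xi')=-\log|\calk_0(\ii\xi,\ii\xi')|\ge0$. We first show that
\begin{equation}\label{logint}
T^{-2}\iint_{[-T,T]^2}\ell(\xi,\xi')\,\dd\xi\,\dd\xi'\le CT,\qquad T\ge1 .
\end{equation}
With $a$ from Lemma~\ref{self}(b), put $f(w,z)=\E[e^{-wS_1}|Z/(aA)|^z]$ for $\Re w\ge0$ and $0\le\Re z\le2T$. That lemma gives $|f|\le e^{CT}$ and $f(T,T)\ge e^{-CT}$. By \eqref{subh} at $(T,T)$, the nonnegative variable $CT-\log|f(W_1,W_2)|$ has mean at most $2CT$. The density of $(W_1,W_2)$ is at least $cT^{-2}$ on $\ii[-T,T]\times\ii[-2T,2T]$. Since $\ell(\xi,\xi')=-\log|f(\ii\xi,\ii(\xi'-\xi))|$, this proves \eqref{logint}.

By Lemma~\ref{basic} there is a constant $y_0\in(0,1)$ with $\ell\le1$ on $[-y_0,y_0]^2$. After enlarging $C$, \eqref{logint} holds for all $T\ge y_0$. Let $J$ be the least integer with $2^{-J}T\le y_0$. Take independent $\xi_j$, uniform on $[-2^{-j}T,2^{-j}T]$, for $0\le j\le J$, and set $\xi_{J+1}=0$. Then
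\[
\E\sum_{j=0}^J\big(\ell(\xi_j,\xi_{j+1})+\ell(\xi_{j+1},\xi_j)\big)\le2+C\sum_{j<J}2^{-j}T\le Cm .
\]
By Markov's inequality, $\xi_0$ is accessible with probability at least $7/8$ if $C_1$ is large.
\end{proof}

The following is the main result of this section. A tilde marks the quantities belonging to a second parameter $\tilde\theta$. We write $\mu[l]=\int e^{2\ii l\arctan x}\mu(\dd x)$ for $l\in\mathbb Z$.

\begin{theorem}[Stability of the binding function]\label{stability}
There are constants $c,C$ such that the following holds for $\theta,\tilde\theta\in\calm$ and $0<\delta<c$. Suppose that $|\pi_\theta-\pi_{\tilde\theta}|\le\delta$ on all loops of length at most $C\log\log(1/\delta)$ with vertices bounded by $\log(1/\delta)$. Then
\[
|\lambda-\tilde\lambda|+|\gamma-\tilde\gamma|+|\chi-\tilde\chi|+\max_{|l|\le c\log(1/\delta)}\big|\mu[l]-\tilde\mu[l]\big|\le\delta^c .
\]
\end{theorem}

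\begin{proof}
Let $m=\lfloor c_0\log(1/\delta)\rfloor$ with $c_0\le1/3$. Write $x\approx y$ if $|x-y|\le e^{Cm}\delta^c$, with constants that do not depend on $c_0$. These constants change finitely often. We can therefore take $c_0$ so small that all such errors are below $e^{-m}$.

\emph{Step 1. Eliminating the unobserved volatility.}
For $\epsilon\in\{0,1\}$, $\Re w\ge0$ and $0\le\Re z_1,\Re z_2\le5$, put
\[
X=\calk_0(w,w+z_1)\,\calk_\epsilon(w+z_1,w+z_1+z_2),\qquad Y=\calk_0(w,w+z_1+z_2).
\]
We claim that
\begin{equation}\label{triangle}
X\tilde Y\approx\tilde XY\qquad\text{for real }w\in[1,m]\text{ and }z_1,z_2\in\{0,\dots,4\}.
\end{equation}
Consider first a boundary point $(\ii\xi,\ii\zeta_1,\ii\zeta_2)$ with $|\xi|\le m$ and $|\zeta_1|,|\zeta_2|\le1$, such that $\xi$ and $\xi'=\xi+\zeta_1+\zeta_2$ are accessible for $\theta$. Let $q$ be the product of the weights of the corresponding paths from $0$ to $\xi$ and from $\xi'$ to $0$. Let $\tilde q$ be the product for the same paths under $\tilde\theta$. Joining $\xi$ to $\xi'$ either via $\xi+\zeta_1$ or directly gives two loops. By \eqref{binding}, $|qX-\tilde q\tilde X|\le\delta$ and $|qY-\tilde q\tilde Y|\le\delta$. Since
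\[
q(X\tilde Y-\tilde XY)=\tilde Y(qX-\tilde q\tilde X)-\tilde X(qY-\tilde q\tilde Y),
\]
we get $|X\tilde Y-\tilde XY|\le2\delta e^{2C_1m}$ at such points.

Now apply \eqref{subh} to $e^{-3Mw/2}(X\tilde Y-\tilde XY)$, which is bounded by \eqref{Kbounds}. Fix a point as in \eqref{triangle}. With probability at least $c$, the last two boundary variables lie in $\ii[-1,1]$. Given them, Lemma~\ref{access} with $T=w$ and $T=3w$ shows that $\xi$ and $\xi'$ are both accessible on a subset of $[-w,w]$ of measure at least $w$. The Cauchy density of $\xi$ is at least $1/(2\pi w)$ there. So the boundary points considered above have probability at least $c$, and \eqref{triangle} follows.

Fix $w\in[1,m]$ and put $g_j=\tilde\calk_0(w,w+j)/\calk_0(w,w+j)\in[e^{-Cm},e^{Cm}]$. By \eqref{Kbounds} and \eqref{triangle},
\begin{equation}\label{gauge}
\tilde\calk_\epsilon(w+j,w+l)\approx\frac{g_l}{g_j}\,\calk_\epsilon(w+j,w+l),\qquad0\le j\le l\le4 .
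\end{equation}

\emph{Step 2. Passing to the generator.}
Define
\begin{gather*}
\phi_0(w)=\frac{\eta w}2+\int(\rho^{-w}-1)\,\dd\nu,\qquad
\phi_1(w)=\gamma+\int x(\rho^{-w}-\rho^{-2})\,\dd\nu,\\
\phi_j(w)=\int x^{j-2}\rho^{2-w}\,\dd\mu\quad(j\ge2).
\end{gather*}
For real $w\ge j$ and $j\le4$ we have $|\phi_j(w)|\le C(1+w)$. A jump $x$ of $L$ moves $H_t=Z_t/A_t$ to $(H_{t-}+x)/\rho$ and multiplies $A_t$ by $\rho$. It\^o's formula therefore gives
\[
\frac{\dd}{\dd t}\E[H_t^lA_t^{-w}]=\sum_{j=0}^l\binom lj\phi_j(w+l)\,\E[H_t^{l-j}A_t^{-w}],\qquad t\le 1 .
\]
The local martingale terms are square integrable by Lemma~\ref{self}(a), since $A_t^{-w}$ is bounded. Let $B$ be the upper triangular matrix with entries $B_{jl}=\phi_{l-j}(w+l)/(l-j)!$, $0\le j\le l\le4$. The differential equations say that
\[
(e^B)_{jl}=\frac{\E[H_1^{l-j}A^{-w-j}]}{(l-j)!}=\frac{\calk_\epsilon(w+j,w+l)}{(l-j)!},\qquad\epsilon\equiv l-j\pmod 2 .
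\]
With $g=\operatorname{diag}(g_0,\dots,g_4)$, \eqref{gauge} becomes $e^{\tilde B}\approx e^{g^{-1}Bg}$.

The diagonal entries of $B$ and $\tilde B$ are real and $O(m)$, so they agree in the sense of $\approx$. For $j<l$, the entry $(e^B)_{jl}$ equals $B_{jl}\int_0^1e^{tB_{jj}+(1-t)B_{ll}}\dd t$ plus a function of the entries closer to the diagonal. The integral lies in $[e^{-Cm},e^{Cm}]$. Both it and that function are $e^{Cm}$-Lipschitz on the range that occurs here. Induction on $l-j$ gives $\tilde B\approx g^{-1}Bg$, that is,
\begin{equation}\label{gen}
\tilde\phi_j(w+l)\approx\frac{g_l}{g_{l-j}}\,\phi_j(w+l),\qquad0\le j\le l\le4 .
\end{equation}

\emph{Step 3. The even part.}
Directly from the definitions,
\begin{equation}\label{ident}
\phi_2(w+2)=\lambda+\phi_0(w)-\phi_0(w+2),\qquad\phi_4(w+4)=\phi_2(w+2)-\phi_2(w+4).
\end{equation}
By (C1) and (C2), $\nu(1/M\le|x|\le C)\ge c$. Hence $\phi_2(w+2)$ and $\phi_4(w+4)$ are at least $e^{-Cm}$.

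Taking $j=0$ in \eqref{gen} gives $\tilde\phi_0\approx\phi_0$ on $[1,m+4]$, and so $g_0=e^{\tilde\phi_0(w)-\phi_0(w)}\approx1$. By \eqref{ident}, $\tilde\phi_2-\phi_2\approx\tilde\lambda-\lambda$ at $w+2$ and $w+4$, and $\tilde\phi_4(w+4)\approx\phi_4(w+4)$. Thus \eqref{gen} with $j=4$ gives $g_4\approx1$. Using \eqref{gen} twice with $j=2$, we find
\[
0\approx\tilde\phi_2(w+2)\tilde\phi_2(w+4)-\phi_2(w+2)\phi_2(w+4)\approx(\tilde\lambda-\lambda)\big(\phi_2(w+2)+\tilde\phi_2(w+4)\big).
\]
Therefore $\tilde\lambda\approx\lambda$. It follows that $\tilde\phi_2(w+2)\approx\phi_2(w+2)$ and $g_2\approx1$.

\emph{Step 4. The odd part.}
Regard $g_1$ as a function of $w$, namely $h(w)=\tilde\calk_0(w,w+1)/\calk_0(w,w+1)>0$. By \eqref{gauge} with $\epsilon=0$, $j=1$ and $l=2$, we have $h(w)h(w+1)\approx g_2\approx1$. Thus
\begin{equation}\label{anti}
\log h(w)+\log h(w+1)\approx0,\qquad1\le w\le m .
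\end{equation}
By continuity, each interval $[2j-1,2j]$ with $1\le j\le m/2$ contains a point $x_j$ with $h(x_j)\approx1$. The function
\[
F(w)=e^{-Mw/2}\big(\tilde\calk_0(w,w+1)-\calk_0(w,w+1)\big)
\]
is holomorphic and bounded by $C$ on $\Re w>0$, and $F(x_j)\approx0$. Lemma~\ref{blaschke} and \eqref{Kbounds} give
\[
|h(w)-1|\le(Cw/m)^{w/2}+e^{-m},\qquad1\le w\le m/4 .
\]
For a small constant $c_2$, the right-hand side is at most $e^{-cm}$ on $[c_2m,c_2m+1]$. Relation \eqref{anti} carries this bound to all of $[1,m]$. By \eqref{gen} with $j=l=1$, we conclude that $|\tilde\phi_1-\phi_1|\le e^{-cm}$ on $[2,m]$.

\emph{Step 5. Conclusion.}
With $\vartheta=\arctan x$ we have $\gamma=\phi_1(2)$ and
\begin{align*}
\int\cos^{2j}\vartheta\,\dd\mu&=\lambda+\phi_0(2j)-\phi_0(2j+2),\\
\int\sin\vartheta\cos^{2j+1}\vartheta\,\dd\mu&=\phi_1(2j+2)-\phi_1(2j+4).
\end{align*}
As $\phi_0(0)=0$, these quantities differ under $\theta$ and $\tilde\theta$ by at most $e^{-cm}$ for $0\le j\le m/2-2$. The Chebyshev polynomials express $\cos2l\vartheta$ and $\sin2l\vartheta$ through the integrands with $j\le l$, with coefficients of total modulus at most $6^l$. This gives the bound on $\mu[l]-\tilde\mu[l]$ for $|l|$ up to a small multiple of $m$.

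Finally, $\phi_0-\tilde\phi_0$ is holomorphic on $\Re w>-1/M$, bounded by constants on compact subsets, and at most $e^{-m}$ on $[1,2]$. By the two-constants theorem it is at most $e^{-cm}$ on a fixed disc around $0$. Since $\chi=-2\phi_0'(0)$, Cauchy's estimate completes the proof.
\end{proof}

\section{IIE of the COGARCH process -- rates of convergence and optimality}

\subsection{Rates of convergence}

\begin{proof}[Proof of Theorem~\ref{upper}]
By Proposition~\ref{consistency}, $\|\pi_{\hat\theta_n}-\pi_\theta\|_n\le2n^{-c}+1/n$ with probability at least $1-1/n$. All losses are bounded on $\calm$, so the complementary event is negligible. By the Lipschitz property in Lemma~\ref{basic}, the bound extends from the grid to all vertices in $[-\log n,\log n]$, at a cost of $Ck/n$. Thus Theorem~\ref{stability} applies with $\delta$ a small negative power of $n$. It gives (c), and
\[
\max_{|l|\le N}|\hat\mu[l]-\mu[l]|\le n^{-c},\qquad N=\lfloor c\log n\rfloor .
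\]

By Jackson's theorem, each test function in $d_s$ is uniformly within $C_sN^{-s}$ of a combination of the $e^{2\ii l\vartheta}$, $|l|\le N$, with coefficients bounded by $C_s$. So $d_s(\hat\mu,\mu)\le C_s(N^{-s}+Nn^{-c})$, which proves (a).

The Fej\'er kernel $F_N(\vartheta)=\sin^2(N\vartheta)/(N\sin\vartheta)^2$ is a convex combination of the same exponentials. On $\calm_r$,
\[
0\le\int F_N(\arctan x)\,\mu(\dd x)-c_L\le\int\min(x^2/\rho^2,N^{-2})\,\nu(\dd x)\le MN^{r-2}.
\]
This proves (b) for $c_L$. The bound for $\eta=\lambda-c_L$ then follows from (c).
\end{proof}

\subsection{Two hypotheses}

From now on, constants may depend on $p$ and on the function $\kappa$ and the small numbers $\alpha_0,\ell_0$ introduced next. They do not depend on the large numbers $K,\Lambda$.

Fix a real even Schwartz function $\kappa$ with $\kappa(0)=0$ whose Fourier transform $\widehat\kappa(u)=\int e^{\ii ux}\kappa(x)\dd x$ equals $1$ on $[-1,1]$. Any real even $\widehat\kappa\in C_c^\infty$ with this property and integral zero will do. Put $m=\lceil K\log n\rceil$ and $U=\Lambda m$, and define
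\[
\kappa_U(x)=U\kappa(Ux)\,e^{-Ux^2},\qquad\varpi_U(x)=C_\kappa U^3(1+U^2x^2)^{-3}e^{-Ux^2}.
\]
Here $C_\kappa$ is chosen so that $|\kappa_U(x)|\le x^2\varpi_U(x)$. We have
\begin{equation}\label{varpi}
\int|x|^re^{Ux^2}\varpi_U(x)\,\dd x\le CU^{2-r},\qquad0\le r\le2 .
\end{equation}
Since $(1+y)^{-3}=\frac12\int_0^\infty w^2e^{-w(1+y)}\dd w$, the function $\varpi_U$ is a mixture of centered normal densities with variances at most $1/(2U)$.

Let $\nu_*$ be $\ell_0$ times the law of $\pm(2+Y)$, with a fair sign and $Y\sim\mathcal N(0,1/m)$. For $r\in[0,2]$ put $\alpha=\alpha_0U^{r-2}$. Both hypotheses have $\beta=1$ and $\gamma=0$, and
\begin{equation}\label{hyp}
\begin{aligned}
\theta_0:&\quad\eta=1,&c_L&=1+\alpha,&\nu&=\nu_*+\alpha\varpi_U(x)\,\dd x,\\
\theta_1:&\quad\eta=1+\alpha,&c_L&=1,&\nu&=\nu_*+\alpha\big(\varpi_U(x)+\kappa_U(x)/x^2\big)\,\dd x .
\end{aligned}
\end{equation}
If $\alpha_0$ and $\ell_0$ are small, \eqref{varpi} gives $\Psi(p)<0$ and $\Psi(1)\le-1/2$ under both hypotheses. Both then lie in $\mathcal S_r$ once $M$ is large. We call the jumps from $\nu_*$ \emph{large} and the others \emph{small}.

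We first start from $V_0=1$, so that $V\ge1/2$, and observe $2n$ returns. Fix $F\in C_c^\infty(\R^{2n})$ with $|F|\le1$. For non-integer $t\in(0,2n)$ consider the hybrid model which follows $\theta_0$ before time $t$, has an additional jump $x$ of $L$ at $t$, and follows $\theta_1$ afterwards. Let $Q_t(x)$ be the expectation of $F(G_1,\dots,G_{2n})$ in this model. Then
\begin{equation}\label{duhamel}
\E_{\theta_1}F-\E_{\theta_0}F=\alpha\int_0^{2n}\Big(\int\frac{Q_t(x)-Q_t(0)}{x^2}\,\kappa_U(x)\,\dd x-\frac12Q_t''(0)\Big)\dd t .
\end{equation}
To see this, let $u(t,v,y)$ be the conditional expectation of $F$ under $\theta_1$, given the completed returns, $V_t=v$ and the current partial return $y$. Both L\'evy processes have finite activity and all moments. By \eqref{V} we may differentiate under the expectation, so $u$ is smooth in $(v,y)$ with bounded derivatives on $v\ge1/2$. It solves the backward equation of $\theta_1$ between integer times. Put $u_x=u(t,v(1+x^2),y+\sqrt v\,x)$. The generator of $\theta_1$ minus that of $\theta_0$, applied to $u$, equals
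\[
\alpha\Big(\int\frac{u_x-u_0}{x^2}\,\kappa_U(x)\,\dd x-v\,\partial_vu-\frac v2\,\partial_y^2u\Big),
\]
and $v\partial_vu+\frac v2\partial_y^2u=\frac12\partial_x^2u_x|_{x=0}$. Dynkin's formula under $\theta_0$ gives \eqref{duhamel}.

\subsection{Analytic dependence on one jump}

The volatility does not depend on the Brownian motion. Given all jumps, the $G_j$ are therefore independent $\mathcal N(J_j,T_j)$ variables. Here $J_j$ is the sum of the jumps of $P$ in $I_j=(j-1,j]$, and $T_j=\int_{I_j}c_L(s)V_s\,\dd s\ge cV_{j-1}$. For complex $J,T$ with $\Re T>0$, the normal density $\mathfrak n_{J,T}$ satisfies
\begin{equation}\label{gauss}
\int_\R|\mathfrak n_{J,T}(g)|\,\dd g=\Big(\frac{|T|}{\Re T}\Big)^{1/2}\exp\Big(\frac{(\Im J)^2}{2\Re T}\Big).
\end{equation}
By \eqref{V}, changing the additional jump from a real $x_0$ to $x$ has the effect
\begin{equation}\label{omega}
V_s(x)=V_s(x_0)\big(1+(x^2-x_0^2)\omega_s\big),\qquad s\ge t,
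\end{equation}
where $\omega_s\in(0,1]$ is continuous and decreasing in $s$ and does not depend on $x$.

\begin{lemma}\label{crude}
For real $|x_0|\le1$ we have $|Q_t'''(x_0)|\le n^5$.
\end{lemma}

\begin{proof}
Let $\Xi=Cn\max_{j\le2n}e^{S_j-S_{j-1}}(1+\sum_{s\in I_j}|\Delta L_s|)$, computed without the additional jump. For complex $|x-x_0|\le1/\Xi$, \eqref{omega} shows that $T_j(x)/T_j(x_0)-1$ and $(J_j(x)-J_j(x_0))/\sqrt{T_j(x_0)}$ are $O(1/n)$. By \eqref{gauss}, the conditional expectation of $F$ given the jumps extends holomorphically to this disc, with bound $C$. Cauchy's estimate and \eqref{varpi} give $|Q_t'''(x_0)|\le C\,\E\Xi^3\le Cn^4U^3$.
\end{proof}

We need a disc of fixed radius. The obstacle is a burst of large jumps just before an observation time. It makes $V_t$ much larger than $T_j$, so that the Brownian motion no longer hides the additional jump. In that case we use the randomness of the burst itself.

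\begin{proposition}\label{analytic}
Let $\alpha_0$ be small and $\Lambda\ge\Lambda_0$. There is a constant $b\in(0,1)$ such that, for all $t$ and $F$, some function $Q_t^\sharp$ is holomorphic on $|x|\le b$ and satisfies
\[
|Q_t^\sharp(x)|\le e^{Cm}\quad(|x|\le b),\qquad|Q_t(x)-Q_t^\sharp(x)|\le e^{-cm}\quad(-b\le x\le b).
\]
\end{proposition}

\begin{proof}
Let $t\in(i-1,i)$. We split the expectation according to the number of large jumps in $(i-1,t)$. In each case we discard an event of probability at most $e^{-cm}$ that does not depend on $x$, condition on all but one or two Gaussian variables, and prove the two bounds conditionally. Averaging then gives $Q_t^\sharp$.

The small jumps $z$ have a symmetric L\'evy density bounded by $2\alpha_0\varpi_U$. On an interval of length at most one, \eqref{varpi} gives $\E\exp(U\sum z^2)\le e^{C\alpha_0U}$, with $C$ depending only on $\kappa$. For a constant $b_1\in(0,1)$ to be chosen in Case 2, we take $\alpha_0$ so small that
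\begin{equation}\label{qv}
\P\Big(\sum z^2>b_1^2\Big)\le e^{-b_1^2U/2}.
\end{equation}

\emph{Case 1. There is at most one large jump in $(i-1,t)$.}
Let $\tau$ be the time of the first large jump after $t$, and let $\pm(2+Y)$ be its size. Let $o_j$ be the largest modulus of a partial sum of the small jumps in $I_j$. By \eqref{varpi}, $\E e^{u\sum z}\le e^{Cu^2}$ for $|u|\le\sqrt m$. Doob's inequality gives $\P(o_j>y)\le2e^{-cy^2}$ for $y\le\sqrt m$. So the independent variables $o_j^2\wedge m$ have a bounded exponential moment. Outside an event of probability $e^{-cm}$ we therefore have:
\begin{itemize}
\item $\tau\le t+m$, and the large jump in $(i-1,t)$, if any, has modulus at most $3$;
\item $\sum z^2\le1$ on each of $I_i,\dots,I_{i+m}$, and $\sum_{j=i}^{i+m}o_j^2\le Cm$.
\end{itemize}
Condition on all jump data except $Y$. With $\omega$ from \eqref{omega} for $x_0=0$, define $Y_x(y)$ for $y\in[-1,1]$ and small complex $x$ by
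\[
(1+x^2\omega_\tau)\big(1+(2+Y_x(y))^2\big)=1+(2+y)^2,\qquad Y_0(y)=y .
\]
It is holomorphic in $x$, with $Y_x(y)=y+O(|x|^2)$ and $\partial_yY_x=1+O(|x|^2)$. After the substitution $Y=Y_x(y)$, the volatility from time $\tau$ on no longer depends on $x$. Define the conditional version of $Q_t^\sharp(x)$ as
\begin{equation}\label{subst}
\int_{-1}^1\mathfrak n_{0,1/m}(Y_x(y))\,\partial_yY_x(y)\int F(g)\prod_{j\le 2n}\mathfrak n_{J_j,T_j}(g_j)\,\dd g\,\dd y,
\end{equation}
where $J_j=J_j(x,y)$ and $T_j=T_j(x,y)$. For real $x$, the substitution covers $|Y|\le1/2$. So \eqref{subst} differs from the conditional expectation of $F$ by at most $2e^{-m/8}$.

Only the indices $i\le j\le\lceil\tau\rceil$ depend on $x$. For these, $\sqrt{V_s(0)/V_{j-1}(0)}$ has $BV$-norm at most $C$ on $I_j\cap[0,\tau)$. By \eqref{omega} and summation by parts,
\[
T_j(x,y)=T_j(0,y)\big(1+O(|x|^2)\big),\qquad|J_j(x,y)-J_j(0,y)|\le C(1+o_j)\sqrt{V_{j-1}(0)} .
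\]
The second bound includes the additional jump and the jump at $\tau$. By \eqref{gauss}, the inner integral in \eqref{subst} is at most $\exp(C\sum_{j=i}^{i+m}(1+o_j^2))\le e^{Cm}$. The remaining factors are also at most $e^{Cm}$.

\emph{Case 2. There are at least two large jumps in $(i-1,t)$.}
Let $\tau_1<\tau_2$ be the times of the last two, with sizes $\pm(2+Y_1)$ and $\pm(2+Y_2)$. Let $z=(z_l)$ be the small jumps in $(\tau_1,t)$, at times $t_l$. They follow $\theta_0$. Given their times and mixing variables, they are thus independent $\mathcal N(0,s_l^2)$ with $s_l^2\le1/(2U)$. Condition on all jump data except $Y_1,Y_2,z$, and put
\[
q=\sum_ls_l^2,\qquad D=\max(1,\sqrt{mq}),\qquad\|z\|^2=\sum_l|z_l|^2,\qquad\|z\|_*=\max_j\Big|\sum_{l\le j}z_l\Big| .
\]
By \eqref{qv} and L\'evy's inequality, outside an event of probability $e^{-cm}$,
\begin{equation}\label{good}
|Y_1|\le b_1,\qquad\|z\|\le b_1,\qquad\|z\|_*\le b_1\sqrt{mq}.
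\end{equation}

Let $v=V_{\tau_1-}$ and $\varsigma_s=\sqrt{V_s/v}$ for $s\in[\tau_1,t)$. Let $\Gamma_1=V_{t-}/v$, and let $\sqrt v\,\Gamma_2$ be the sum of the jumps of $P$ in $[\tau_1,t)$. Regard these as functions of $z$ and of the value $y$ of $(Y_1,Y_2)$. By \eqref{V} they are holomorphic for $|y_1|,|y_2|,\|z\|\le b_0$, where $b_0\in(0,1)$ is an absolute constant. The norm $\|\cdot\|_{BV}$ is submultiplicative, and $s\mapsto\prod_{t_l\le s}(1+z_l^2)$ is within $C\|z\|^2$ of $1$ in this norm. Hence $\|\varsigma(y,0)\|_{BV}\le C$ and $\|\varsigma(y,z)-\varsigma(y,0)\|_{BV}\le C\|z\|^2$. Summation by parts gives, with absolute constants,
\begin{equation}\label{expand}
\begin{aligned}
\Gamma_1(y,z)&=\Gamma_1(y,0)+O(\|z\|^2),\\
\Gamma_2(y,z)&=\Gamma_2(y,0)+\sum_l\varsigma_{t_l}(y,0)\,z_l+O\big(\|z\|^2(1+\|z\|_*)\big),
\end{aligned}
\end{equation}
and the sum over $l$ is $O(\|z\|_*)$. We now select two independent $\mathcal N(0,1/m)$ coordinates in which $\Gamma=(\Gamma_1,\Gamma_2/D)$ is nondegenerate.

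Suppose that $mq\le1$. Condition on $z$ satisfying \eqref{good}, and use $(Y_1,Y_2)$. By \eqref{expand}, $\Gamma(y,z)=\Gamma(y,0)+O(b_1)$. For $z=0$, let $\sqrt v\,u_1$ and $\sqrt v\,u_2$ be the two price jumps, and put $e_1=e^{-(\tau_2-\tau_1)}$ and $e_2=e^{-(t-\tau_2)}$. Then
\[
\Gamma_1=e_2(e_1u_1^2+u_2^2)+\text{const},\qquad\Gamma_2=u_1+u_2 .
\]
At $y=0$ we have $|u_1|=2$ and $|u_2|=2\varsigma_{\tau_2-}\ge2\sqrt{5e_1}\ge4e_1$. So the Jacobian determinant with respect to $y$ has modulus $2e_2|u_2-e_1u_1|\,\varsigma_{\tau_2-}\ge c$.

Suppose that $mq>1$. Write $z=z^\circ+Y_3d$, where $Y_3=\sum_lz_l/D$ and $d_l=s_l^2\sqrt{m/q}$. Then $Y_3\sim\mathcal N(0,1/m)$ is independent of $z^\circ$, and $\sum_ld_l=D$. Also $\|d\|^2\le1/(2\Lambda)\le b_1^2$ if $\Lambda_0=b_1^{-2}$. Now \eqref{good} implies
\[
|Y_1|\le b_1,\qquad\|z^\circ\|\le2b_1,\qquad\|z^\circ\|_*\le2b_1D.
\]
Condition on such $(Y_1,z^\circ)$, and use $(Y_2,Y_3)$. For $|y_2|,|y_3|\le b_0$ and $y=(Y_1,y_2)$, \eqref{expand} gives
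\[
\Gamma=\Big(\Gamma_1(y,0),\ \frac{\Gamma_2(y,0)}D+y_3\sum_l\frac{d_l}D\,\varsigma_{t_l}(y,0)\Big)+O(b_1).
\]
At $y_2=y_3=0$ the main term has a triangular Jacobian matrix. Its diagonal entries are $4e_2\varsigma_{\tau_2-}^2$ and a convex combination of the $\varsigma_{t_l}$. Both are at least $c$.

We now fix $b_1$ as a small absolute constant. By Cauchy's estimate, in both situations $\Gamma$ is a holomorphic function of the two selected coordinates on the polydisc of radius $b_0$, bounded by $C$, real at real points, and with $|\det\Gamma'(0)|\ge c$. The additional jump acts on $\Gamma$ by
\[
\iota_x(\gamma_1,\gamma_2)=\big(\gamma_1(1+x^2),\ \gamma_2+\sqrt{\gamma_1}\,x/D\big),
\]
which is within $O(|x|)$ of the identity. By the inverse function theorem there are constants $b_2$ and $b\ll b_2$ with the following property. For $|x|\le b$ and $y$ in the polydisc of radius $2b_2$, the equation $\iota_x(\Gamma(Y))=\Gamma(y)$ has a holomorphic solution $Y=Y_x(y)=y+O(|x|)$, which is real at real points.

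Define the conditional version of $Q_t^\sharp$ as in \eqref{subst}, now integrating over $y\in[-b_2,b_2]^2$ with the bivariate normal density and the Jacobian determinant. For real $x$, the map $Y_x$ is $C^1$-close to the identity. It is thus injective on this square and covers $[-b_2/2,b_2/2]^2$, so the error is at most $e^{-cm}$. After the substitution, neither the $J_j$ nor the volatility from time $t$ on depend on $x$. Only $T_i$ does, through a factor $1+O(|x|)$. By \eqref{gauss}, the integral is at most $e^{Cm}$.
\end{proof}

\subsection{Optimality of the rates}

\begin{proof}[Proof of Theorem~\ref{lower}]
Choose $K$ so that the error $e^{-cm}$ in Proposition~\ref{analytic} is at most $n^{-19}$. We bound the bracket in \eqref{duhamel}.

On $[-b,b]$ we have $|Q_t^\sharp|\le2$. The two-constants theorem on the two half-discs gives $|Q_t^\sharp|\le C$ for $|x|\le1/m$. So the third derivative of $Q_t^\sharp$ is at most $Cm^3$ for $|x|\le1/(2m)$. Comparing second differences with step $n^{-8}$, and using Lemma~\ref{crude}, we get
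\[
|Q_t''(0)-(Q_t^\sharp)''(0)|\le Cn^{-3}.
\]
In the integral over $x$, the region $|x|>b/2$ contributes at most $Ce^{-Ub^2/4}$. Replacing $Q_t$ by $Q_t^\sharp$ on the rest costs at most $CU^2n^{-19}$. Since $\kappa_U$ is even, what remains of the bracket is
\[
\int_{|x|\le b/2}f\kappa_U\,\dd x-f(0),\qquad f(x)=\frac{Q_t^\sharp(x)+Q_t^\sharp(-x)-2Q_t^\sharp(0)}{2x^2}.
\]
By Lemma~\ref{reproduce} this is at most $e^{Cm-cU}$ in modulus, which is below $n^{-3}$ if $\Lambda$ is large. Taking the supremum over $F$, the laws of $(G_1,\dots,G_{2n})$ under $\theta_0$ and $\theta_1$ are within $Cn^{-2}$ in total variation.

Next we pass to the stationary version $\bar V$, driven by the same $L$. Under either hypothesis, $V_s-\bar V_s=A_s^2(1-\bar V_0)$ and $\E\bar V_0=1/|\Psi(1)|\le2$. So $\E|V_s-\bar V_s|\le3e^{-s/2}$. For $j>n$ this and the It\^o isometry give
\[
\E|T_j-\bar T_j|+\E(J_j-\bar J_j)^2\le Ce^{-n/2}.
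\]
All these conditional variances are at least $1/2$. Hence the law of $(G_{n+1},\dots,G_{2n})$ is within $Cne^{-n/4}$ of the stationary law in total variation. The stationary laws of $n$ returns under $\theta_0$ and $\theta_1$ are therefore at distance $o(1)$.

By Le Cam's two-point bound, it remains to separate the parameters. The values of $\eta$, and those of $c_L$, differ by $\alpha_0U^{r-2}$. For $d_s$ take $r=2$, so that
\[
\mu_1-\mu_0=\alpha_0\big(\kappa_U\rho^{-2}\dd x-\delta_0\big).
\]
Choose $g\in C_c^\infty(\R)$ with $g(0)=0$ and $\int g\kappa\ne0$. The function $\vartheta\mapsto U^{-s}g(U\tan\vartheta)$ has bounded $C^s$-norm. Its integral against $\mu_1-\mu_0$ is $\alpha_0U^{-s}(\int g\kappa+o(1))$. Since $U$ is of order $\log n$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{direct}]
Use \eqref{hyp} with $U=3\sqrt{\log n}$, and omit the factor $e^{-Ux^2}$ from $\kappa_U$ and $\varpi_U$. Both hypotheses lie in $\calm_r$, and they are separated as above.

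The difference of the two characteristic exponents is even, vanishes at $0$, and has second derivative $\alpha(1-\widehat\kappa(u/U))$. So the characteristic functions of $L_1$ agree on $[-U,U]$. Both are bounded by $e^{-u^2/2}$, and hence the densities differ by at most $Cn^{-9/2}$. The variances are bounded, so splitting at $|x|=n^{3/2}$ bounds the total variation distance by $Cn^{-3}$. For $n$ increments the distance is $o(1)$, and the two-point bound applies.
\end{proof}

\appendix

\section{Appendix to Section 3.3}

\begin{lemma}\label{blaschke}
Let $F$ be holomorphic on $\Re w>0$ with $|F|\le1$. Suppose that $|F(x_j)|\le\delta$ at points $x_j\in[2j-1,2j]$, $j=1,\dots,J$. Then, with an absolute constant $C$,
\[
|F(w)|\le\Big(\frac{w+1}J\Big)^{w/2}+2e^{CJ}\delta,\qquad1\le w\le J-1 .
\]
\end{lemma}

\begin{proof}
Let $\mathcal B(w)=\prod_j(w-x_j)/(w+x_j)$, and let $\mathcal B_j$ be the same product without its $j$th factor. Since $|x_j-x_l|\ge|j-l|$,
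\[
|\mathcal B_j(x_j)|\ge\frac{(j-1)!\,(J-j)!}{(4J)^{J-1}}\ge e^{-CJ}.
\]
So $I=\sum_jF(x_j)\mathcal B_j/\mathcal B_j(x_j)$ is bounded by $e^{CJ}\delta$ on the half-plane. As $F-I$ vanishes at the $x_j$, the maximum principle gives $|F-I|\le(1+e^{CJ}\delta)|\mathcal B|$. Finally,
\[
|\mathcal B(w)|\le\prod_{w\le j\le J}\Big(1-\frac w{2j}\Big)\le\Big(\frac{w+1}J\Big)^{w/2}.\qedhere
\]
\end{proof}

\section{Appendix to Section 4.4}

\begin{lemma}\label{reproduce}
Let $0<b\le1$, and let $f$ be holomorphic on $|x|\le b$ with $|f|\le1$. Then
\[
\Big|\int_{|x|\le b/2}f\kappa_U\,\dd x-f(0)\Big|\le Ce^{-cU},
\]
where $c,C$ depend only on $b$ and $\kappa$.
\end{lemma}

\begin{proof}
We have
\[
\widehat{\kappa_U}(u)-1=(4\pi U)^{-1/2}\int_{|y|>U}\big(\widehat\kappa(y/U)-1\big)\,e^{-(y-u)^2/(4U)}\,\dd y .
\]
For complex $|u|\le U/4$ and real $|y|\ge U$, $\Re(y-u)^2\ge y^2/2$. The right-hand side is thus $O(e^{-U/8})$ on this disc. Let $J=\lfloor b^2U/8\rfloor$. By Cauchy's estimate, for $j\le J$,
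\[
\Big|\int x^j\kappa_U\,\dd x-1_{\{j=0\}}\Big|\le Ce^{-U/8}j!\,(4/U)^j\le Ce^{-U/8}(b/2)^j .
\]
The $j$th Taylor coefficient of $f$ is at most $b^{-j}$. So the Taylor polynomial $f_J$ of degree $J$ satisfies $|\int f_J\kappa_U\dd x-f(0)|\le Ce^{-U/8}$.

On $|x|\le b/2$ we have $|f-f_J|\le2^{-J}$, and $\int|\kappa_U|\le C$. On $|x|>b/2$ we have
\[
|f_J(x)|\le(J+1)e^{Jx^2/b^2}\le(J+1)e^{Ux^2/8}.
\]
This region therefore contributes at most $C(J+1)e^{-7Ub^2/32}$.
\end{proof}

\end{document}
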